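\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tG}{\widetilde G}
\newcommand{\tO}{\widetilde O}

\title{Intermediate Layer Optimization without Random Weights:\\ Polynomial-Time Recovery for Convolutional Generators\\ with Few Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \textbf{Unfolded ILO}, an algorithm for inverse problems with a convolutional generator that may deviate in all of its intermediate layers. The generator doubles the resolution block by block using local operations. It need not have random weights or be invertible. Fix any distribution under which the latent code and the deviations at different positions are independent. If the generated image falls within $\delta$ of $x$ with probability $e^{-H}$, our algorithm recovers $x$ to error essentially $\frac{10}{9}\delta$ from $O(H)$ Gaussian measurements, with high probability. This matches the measurement bound known for posterior sampling. The running time is nearly linear in the number of pixels times the number $N$ of configurations of one local window of the network. It is polynomial, for any number of deviations, if the channels, receptive field and Lipschitz constant of each block are bounded by constants, all values are polynomially bounded, and the latent code comes from a list of polynomial size. Exact inversion is NP-hard already for constant $N$. We avoid it by proving that the network can be unfolded into a tree at the cost of a factor $4$ in relative entropy, at any depth. Assuming exponentially secure pseudorandom generators, a polynomial dependence on $N$ is necessary. We also show that, for convolutional generators, an $l_1$ or $l_2$ dilation of the range that has small metric entropy is well approximated by sparse deviations.
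\end{abstract}

\section{Introduction}

We ask when an inverse problem with a given, possibly trained, deep generator can be solved in polynomial time. The CSGM framework~\cite{bora} reconstructs an image by searching for a latent code that fits the measurements. Intermediate Layer Optimization (ILO), due to Daras, Dean, Jalal and Dimakis~\cite{ilo}, also lets a hidden layer of dimension $p$ move inside an $l_1$ ball. This \emph{extended range} fits real images much better, and it costs only $K^2\log p$ extra measurements, where $K$ is the normalized radius of the ball.

That guarantee concerns the global minimizer of a non-convex problem. Searching a net of the ball takes time $p^{O(K^2)}$, and inverting even a shallow network is NP-hard~\cite{lei}. The authors of~\cite{ilo} therefore single out a global algorithmic guarantee as their main theoretical question. The available route, opened by Hand and Voroninski~\cite{hv}, assumes random weights, which trained generators do not have.

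We use the architecture instead. The generators to which ILO is applied are \emph{local}: each block upsamples a feature map and applies small filters. The deviations are numerous, but each pixel depends on few of them. Locality does not make inversion easy, because overlapping receptive fields can encode any constraint problem on a grid. Recovery, however, only asks for the image. We let neighboring regions keep \emph{private copies} of the deviations that they share, and we never force the copies to agree. The network becomes a tree, on which inference is exact. The danger is overfitting, since the relaxation is applied at every scale and its cost could multiply from one scale to the next. We prove that the total cost is a factor of $4$.

\subsection{Our Contributions}
\begin{enumerate}
\item We give an algorithm that recovers an image from $O(H)$ Gaussian, or $O(H\log^4n)$ partial circulant, measurements whenever a convolutional generator with independent inputs approximates it with probability $e^{-H}$ (Theorem~\ref{thm:main}). Apart from logarithmically many products with the measurement matrix, it takes time $\tO(nN)$. Here $n$ is the number of pixels and $N$ counts the configurations of one window. In general $N$ is exponential in the number of channels and proportional to the number of candidate latent codes. It does not depend on how many deviations are nonzero.
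\item We prove an unfolding inequality (Theorem~\ref{thm:unfold}). Every distribution on the inputs of a convolutional generator can be simulated by a tree with the same pixel marginals and at most four times the relative entropy.
\item For these generators, and within the same running time, we attain the ILO measurement bound with deviations in all layers at once (Corollary~\ref{cor:ilo}). We also attain the instance-optimal bound of~\cite{jalal} for posterior sampling (Corollary~\ref{cor:bayes}).
\item We address two more questions of~\cite{ilo}, on $l_2$ dilations and on the link to sparsity. If an extended range of a convolutional generator with blocks of bounded receptive field has metric entropy $H$, then $O(H)$ deviating positions per block approximate each of its images (Theorem~\ref{thm:sparse}). Hence one decoder serves all norms and radii.
\item We give guarantees for random inpainting and denoising. We also show that leaving the range of the generator is necessary unless $\mathrm{NP}=\mathrm{RP}$, and that time $N^{\Omega(1)}$ is necessary under a cryptographic assumption.
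\end{enumerate}
Our algorithm is not the projected gradient method of~\cite{ilo}, and we make no claim about the convergence of that method. The results are theoretical: at the channel counts of StyleGAN-2, $N$ is far too large for a direct implementation.

\section{Algorithm}
\subsection{Setting}

We observe $y=Ax+\eta$, where $A\in\R^{m\times n}$ is known, $\eta$ is noise, and $x$ is a $2^d\times2^d$ grayscale image, so $n=4^d$ with $d\ge1$. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $C$ denotes a large absolute constant.

For $0\le j\le d$, \emph{level} $j$ is the grid $\Omega_j=\{0,\dots,2^j-1\}^2$. Its points are called \emph{sites}, and sites of different levels are regarded as distinct. For $u\in\Omega_j$, the site $\lfloor u/2\rfloor$ belongs to $\Omega_{j-1}$.

\begin{definition}[Convolutional generator]\label{def:gen}
An \emph{input} $v$ assigns to each site $u$ an element $v_u$ of a set $\Xi_u$. The site of level $0$ holds the \emph{latent code} $z\in\cZ$ and has feature $0$. All other $v_u$ are \emph{deviations}. A convolutional generator with integer \emph{reach} $R\ge1$ computes, for $j=1,\dots,d$ and $u\in\Omega_j$, the feature
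\begin{equation}\label{eq:local}
h_u=f_u\Big(z;\ \big(h_{\lfloor u'/2\rfloor},\,v_{u'}\big)_{u'\in\Omega_j,\ \|u'-u\|_\infty\le R}\Big).
\end{equation}
The \emph{local maps} $f_u$ are arbitrary, except that those of level $d$ take values in $[0,1]$. The output is $G(v)=(h_u)_{u\in\Omega_d}$. The generator is \emph{finite} if all $\Xi_u$, including $\cZ$, are finite.
\end{definition}

For example, a block may consist of nearest-neighbor upsampling followed by $R$ convolutions of size $3\times3$, with any activations and with an additive deviation after each convolution. The filters may be modulated by $z$, and $v_u$ may include injected noise, as in StyleGAN-2~\cite{stylegan}.

We describe the plausible inputs by a product distribution $P=\bigotimes_uP_u$ over sites. It can be the distribution with which the generator is sampled, or one designed to represent an $l_1$ ball.

\subsection{Approach}\label{sec:approach}

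We cut each level into \emph{tiles}. The tile of level $j$ with index $a\in\mathbb Z^2$ is $\{u\in\Omega_j:\lfloor u/(4R)\rfloor=a\}$, provided this set is nonempty. Its parent is the tile of level $j-1$ with index $\lfloor a/2\rfloor$. The tiles form a tree whose leaves partition the pixels. Two distinct tiles of one level are \emph{adjacent} if their indices differ by at most $1$ in each coordinate.

The \emph{window} $W_T$ of a tile $T$ is the set of sites of its level within $l_\infty$ distance $2R$ of $T$. In coordinate $i$ it lies in the interval $[4Ra_i-2R,\,4Ra_i+6R)$. Hence:
\begin{equation}\label{eq:geometry}
\begin{gathered}
|W_T|\le64R^2,\qquad\text{each site lies in at most 4 windows,}\\
\text{and windows of distinct tiles meet only if the tiles are adjacent.}
\end{gathered}
\end{equation}

The \emph{state} $s_T$ consists of $z$ and the features within distance $R$ of $T$. To compute it, \eqref{eq:local} reads $v_{u'}$ and $h_{\lfloor u'/2\rfloor}$ only for $u'\in W_T$. Each such site $\lfloor u'/2\rfloor$ is within distance $R$ of the parent of $T$. So there are maps $\Phi_T$ with
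\begin{equation}\label{eq:state}
s_T=\Phi_T\big(s_{\mathrm{parent}(T)},\,v|_{W_T}\big).
\end{equation}
At the root, the first argument is a fixed dummy state.

The \emph{unfolded generator} $\tG$ takes a separate input $\xi_T\in\prod_{u\in W_T}\Xi_u$ for each tile. It runs \eqref{eq:state} with $\xi_T$ in place of $v|_{W_T}$, and each leaf outputs its own pixels. If $\xi_T=v|_{W_T}$ for all $T$, then $\tG(\xi)=G(v)$. The \emph{unfolded prior} $Q$ draws all copies independently, each from the corresponding $P_u$.

For $b\in\R^n$ and $\beta\ge0$, define
\[
\nu_{\beta,b}(\xi)\ \propto\ Q(\xi)\exp\big(-\beta\|\tG(\xi)-b\|^2\big).
\]
Two passes over the tree compute the mean of $\tG$ under this distribution and its relative entropy with respect to $Q$ (Lemma~\ref{lem:dp}). Algorithm~\ref{alg} alternates this computation with a gradient step. A single entropy budget replaces the per-layer radii of ILO.

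\begin{algorithm}[h]
\caption{Unfolded ILO, with budget $H$ and tolerance $\tau$}\label{alg}
$x_0\gets\E_Q\,\tG(\xi)$;\quad $\beta_{\max}\gets4H/\tau^2$;\quad $t_{\max}\gets\lceil\log_{10}(1+2\sqrt n/\tau)\rceil$\;
\For{$t\gets0$ \KwTo $t_{\max}-1$}{
$b_t\gets x_t+A^\top(y-Ax_t)$\;
\eIf{$\KL(\nu_{\beta_{\max},b_t}\|Q)\le8H$}{$\beta\gets\beta_{\max}$\;}{
find by bisection $\beta\in(0,\beta_{\max})$ with $4H\le\KL(\nu_{\beta,b_t}\|Q)\le8H$\;}
$\nu_{t+1}\gets\nu_{\beta,b_t}$;\quad $x_{t+1}\gets\E_{\nu_{t+1}}\tG(\xi)$\;}
\Return{$\hat x=x_{t_{\max}}$}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Preliminaries}

We first define the quantity that controls the running time.

\begin{definition}[Window count]
The window count $N$ of a finite generator is the maximum, over tiles $T$, of the number of pairs $(s_{\mathrm{parent}(T)},v|_{W_T})$ that occur as $v$ ranges over all inputs.
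\end{definition}

Suppose each feature takes at most $q_h$ values and each deviation at most $q$ values. A state is determined by $z$ and its features, and also by the inputs in the windows on its path from the root. Therefore
\begin{equation}\label{eq:N}
N\le|\cZ|\cdot\min\big\{(q_hq)^{64R^2},\ q^{64R^2d}\big\}.
\end{equation}
We measure time in arithmetic operations (including $\exp$ and $\log$), comparisons and evaluations of local maps. The notation $\tO$ hides factors polylogarithmic in $n,N,H,\|A\|,\|y\|$ and $1/\tau$.

Real-valued networks reduce to finite ones. Call a generator \emph{regular} if its features lie in $[-B,B]^c$, its deviations lie in $[-B,B]^{c'}$, and for each $z$ its local maps are defined on these cubes and are $\Lambda$-Lipschitz in the $l_\infty$ norm.

\begin{lemma}[Rounding]\label{lem:round}
Let $G$ be regular, let $\cZ$ be finite, and let $\tau>0$. Put $M=1+2B\sqrt n(\Lambda+1)^d/\tau$. There are a finite generator $G'$ and a coordinatewise rounding $v\mapsto v'$ of the deviations to at most $M$ values, fixing $0$, such that $\|G'(v')-G(v)\|\le\tau$ for all $v$. The window count of $G'$ satisfies
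\[
N\le|\cZ|\cdot M^{64R^2\min\{c+c',\ c'd\}}.
\]
\end{lemma}

Rounding preserves product distributions. So the recovery guarantees below extend to regular generators with an additional error $O(\tau)$.

\subsection{Unfolded ILO}

\begin{theorem}\label{thm:main}
Let $G$ be a finite convolutional generator with window count $N$, and let $P$ be a product distribution on its inputs. Let $H\ge1$ and $\tau>0$. Suppose $x\in\R^n$ and $\delta\ge0$ satisfy
\begin{equation}\label{eq:ball}
P\big(\|G(v)-x\|\le\delta\big)\ge e^{-H}.
\end{equation}
Let $A$ have i.i.d.\ $\mathcal N(0,1/m)$ entries with $m\ge CH$. Then with probability at least $1-2e^{-H}$, for every $\eta$, Algorithm~\ref{alg} returns $\hat x$ with
\begin{equation}\label{eq:error}
\|\hat x-x\|\le\tfrac{10}{9}\delta+3\|\eta\|+2\tau.
\end{equation}
The algorithm uses $\tO(nN)$ operations and $t_{\max}$ products with each of $A$ and $A^\top$.

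The same holds, with an additional failure probability $1/n$, if $CH\log^4n\le m\le n$ and $A=FD$. Here $F$ is a partial circulant matrix whose first row has i.i.d.\ $\mathcal N(0,1/m)$ entries, and $D$ is an independent diagonal matrix of random signs.
\end{theorem}

Condition \eqref{eq:ball} says that about $e^H$ samples from the generator contain a good approximation of $x$. Testing those samples against the measurements would need $O(H)$ measurements and time $e^H$. The theorem keeps this number of measurements and removes the exponential search. The constant $C$ does not depend on the depth, the reach, the channels or the weights. The algorithm does not need to know $\delta$, and $H$ can simply be set to $m/C$.

\begin{remark}[Parameter scaling]\label{rem:poly}
Suppose $G$ is regular, $R,c,c',\Lambda$ are constants, and $B,|\cZ|,1/\tau$ are polynomial in $n$. Since $d=\log_4n$, the quantities $M$ and $N$ are polynomial in $n$. So the algorithm runs in polynomial time even when $H=n^{0.9}$. If features and deviations have a fixed number of bits, $R$ is constant and $z$ is given, then $N=O(1)$.

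The second term of each minimum does not involve the number $c$ of feature channels. For constant $R$ and polynomial $|\cZ|$, a network of \emph{any} width has polynomial $N$ if each site receives $O(1)$ bits of noise. If each site receives $O(1)$ real numbers and $\Lambda,B,1/\tau$ are polynomial, then $N$ is quasi-polynomial.
\end{remark}

We now specialize to the extended range of~\cite{ilo}. Write $v=(z,e)$, where $e\in\R^p$, $p\ge2$, lists the deviation coordinates that are allowed to be nonzero. They may belong to any collection of layers.

\begin{corollary}[The ILO bound]\label{cor:ilo}
Let $G$ be regular, with latent codes in the Euclidean ball $B_2^k(r_1)$. Suppose
\[
\|G(z,e)-G(z',e')\|\le L\|z-z'\|+L_2\|e-e'\|.
\]
Let $K\ge1$, $\delta>0$ and $r_2=K\delta/L_2\le B$, and put $\mathcal E=\{G(z,e):z\in B_2^k(r_1),\ \|e\|_1\le r_2\}$. If $A$ is Gaussian and
\[
m\ge C\big(k\log(1+2Lr_1/\delta)+K^2\log p\big),
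\]
then for each $x$, with probability $1-2e^{-\Omega(m)}$, Algorithm~\ref{alg} with an explicit prior satisfies
\[
\|\hat x-x\|\le\tfrac{10}{9}\dist(x,\mathcal E)+3\|\eta\|+6\delta.
\]
The window count is that of Lemma~\ref{lem:round}, with $\tau=\delta$ and $|\cZ|\le(1+2Lr_1/\delta)^k$.
\end{corollary}

The theorem of~\cite{ilo} covers all Lipschitz generators, but it requires a global minimizer and its additive error grows with $\sqrt p/K$. In Corollary~\ref{cor:ilo}, neither $K$ nor $p$ appears in the exponent of the running time. If $z$ has already been chosen, as in the first step of ILO, we may take $k=0$ and compete with the whole $l_1$ ball around that choice.

Next let $\mathcal D$ be the law of $G(v)$ for $v\sim P$. Following~\cite{jalal}, let $\Cov_{\delta,\alpha}(\mathcal D)$ be the least number of balls of radius $\delta$ that cover mass $1-\alpha$.

\begin{corollary}[Instance optimality]\label{cor:bayes}
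Let $G$ be finite, let $P$ be a product distribution, and let $0<\alpha<1$. Draw $x\sim\mathcal D$ and, independently, a Gaussian $A$ with $m\ge C\big(1+\log(\Cov_{\delta,\alpha}(\mathcal D)/\alpha)\big)$ rows. With probability at least $1-3\alpha$, Algorithm~\ref{alg} achieves $\|\hat x-x\|\le3\delta+3\|\eta\|+2\tau$.
\end{corollary}

Jalal et al.~\cite{jalal} prove this order of measurements for posterior sampling, without a running time bound. They also show that under Gaussian noise no matrix and decoder can improve on it, apart from constants in $\delta,\alpha$ and a factor logarithmic in the signal-to-noise ratio. To that precision, the polynomial regime of Remark~\ref{rem:poly} has no gap between statistical and computational limits.

\begin{remark}[Many channels, scattered deviations]\label{rem:thin}
Call an input \emph{$\kappa$-thin} if the windows on each root-to-leaf path contain at most $\kappa$ nonzero deviation coordinates in total. Suppose $G$ is a rounded regular generator, and \eqref{eq:ball} holds with the extra requirement that $v$ is $\kappa$-thin. Then \eqref{eq:error} can be achieved with $N$ replaced by $|\cZ|(64R^2dc'M)^\kappa$; see the Appendix. For constant $\kappa$ this is polynomial in the number of channels, while the total number of deviations can be of order $n/R^2$.
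\end{remark}

\subsection{Sketch of the proof}

The main step compares the generator with its unfolding.

\begin{theorem}[Unfolding inequality]\label{thm:unfold}
Let $G$ be a finite convolutional generator and let $P$ be a product distribution. For every distribution $\mu\ll P$ there is a distribution $\tilde\mu$ on unfolded inputs such that
\[
\KL(\tilde\mu\|Q)\le4\,\KL(\mu\|P)
\]
and each pixel of $\tG(\xi)$, $\xi\sim\tilde\mu$, has the same law as that pixel of $G(v)$, $v\sim\mu$.
\end{theorem}

The obvious candidate is to draw $v\sim\mu$ and make all copies agree. It fails: even for $\mu=P$, agreement can cost $\Omega(n)$ in relative entropy. Instead we resample each window from $\mu$, conditionally on the windows above it. Different branches then disagree, but every single branch has the correct law. This is enough, because squared error is a sum over pixels. The chain rule charges each site once for each window that contains it, so the costs of the levels add instead of multiplying.

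We apply the theorem to $P$ conditioned on the event in \eqref{eq:ball}. This gives a distribution within relative entropy $4H$ of $Q$ whose mean squared distance to $x$ is at most $\delta^2$. The rest follows the usual analysis of projected gradient descent, with a relative entropy ball as the model set. A change of measure supplies the restricted isometry estimate.

\subsection{Dilations in other norms}

The analysis of~\cite{ilo} does not extend to $l_2$ balls, although its authors found that the two norms behave alike in practice. We show that for convolutional generators, sparse deviations account for every extended range of small entropy.

Assume each deviation set contains an element $0$. To \emph{erase} a deviation is to replace it by $0$. A set $V$ of inputs is \emph{solid} if it is closed under erasures. Balls in $l_1$, $l_2$ or $l_\infty$, with any radius at each layer, are solid.

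\begin{theorem}[Sparse deviations suffice]\label{thm:sparse}
Let $G$ be any convolutional generator, finite or not, and let $V$ be solid. Suppose $G(V)$ is covered by at most $e^H$ balls of radius $\delta>0$, where $H\ge1$. Then from every $v\in V$ one can erase all but $5120R^2H$ deviations per level so that the resulting input $v^\circ$ satisfies $\|G(v^\circ)-G(v)\|\le14\delta$.
\end{theorem}

No continuity is assumed, and the constants do not depend on the number of channels. The theorem is a nonlinear analogue of Donoho's result that unconditional bases are optimal for compression~\cite{donoho}.

Let $P^\star$ draw $z$ uniformly and treat each deviation independently: it is set to $0$ with probability $1-1/n$, and is otherwise uniform on $\Xi_u$.

\begin{corollary}[One decoder for all norms and radii]\label{cor:universal}
Let $G$ be finite, with at most $q$ values per deviation, and let $V,H,\delta$ be as in Theorem~\ref{thm:sparse}. Let $A$ be Gaussian with
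\[
m\ge C\big(\log|\cZ|+R^2dH\log(nq)\big).
\]
For each $x$, with probability $1-2e^{-\Omega(m)}$, Algorithm~\ref{alg} with prior $P^\star$ and a budget depending only on $m$ satisfies
\[
\|\hat x-x\|\le\tfrac{10}{9}\dist(x,G(V))+16\delta+3\|\eta\|+2\tau.
\]
\end{corollary}

This decoder is not told the norm or the radii. Any scheme that recovers all of $G(V)$ to accuracy $\delta$ from $b$ bits of data gives a cover by $2^b$ balls. So, apart from the term $\log|\cZ|$, our number of measurements is within a factor $O(R^2d\log(nq))$ of the number of bits that any scheme needs. In particular, an $l_2$ dilation is expensive only when the images it produces have large entropy.

\section{Further Results}

Unfolding also applies when the measurements act on individual pixels. In that case no outer loop is needed.

\begin{proposition}\label{prop:local}
Let $G$ be finite, let $P$ be a product distribution, and assume \eqref{eq:ball}. Each estimate below can be computed in $\tO(nN)$ operations.

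\noindent\textbf{Inpainting:} If $x\in[0,1]^n$ and each pixel is observed independently with probability $\rho$, there is an estimate with $\E\|\hat x-x\|^2\le2\delta^2+8H/\rho$.

\noindent\textbf{Denoising:} If $y\sim\mathcal N(x,\sigma^2I)$ with $\sigma>0$ known, there is an estimate with $\E\|\hat x-x\|^2\le\delta^2+16\sigma^2H$.
\end{proposition}

\noindent\textbf{Running time:} Our algorithm returns an image that may lie outside the range of $G$, and it pays a factor $N$. Standard constructions show that neither feature can be removed.

\begin{proposition}\label{prop:hard}
(a) For finite generators with $R=1$ and $N=O(1)$, it is NP-hard to distinguish $\min_v\|G(v)\|=0$ from $\min_v\|G(v)\|\ge1$. It is also NP-hard to compute, given $\beta$, the mean of $G(v)$ under the law proportional to $e^{-\beta\|G(v)\|^2}$.

(b) Assume there are $\alpha>0$ and polynomial-size circuits $g:\{0,1\}^c\to\{0,1\}^{4c}$ whose output on a random seed no circuit of size $2^{\alpha c}$ distinguishes from uniform with advantage $2^{-\alpha c}$. Then there is $C'$ such that for $c\ge C'\log n$ the following holds. Some generator with $\cZ=\{0,1\}^c$, no deviations and $N=2^c$ admits no encoder and decoder, of total circuit size $N^\alpha/2$, that recover $G(z)$ to error $\sqrt n/10$ from $n/4$ bits for at least half of all $z$.
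\end{proposition}

By (a), no polynomial-time algorithm achieves \eqref{eq:error} in the form $\hat x=G(\hat v)$ unless $\mathrm{NP}=\mathrm{RP}$. Moreover, the averaging step of Algorithm~\ref{alg} would be intractable without unfolding. In (b), Theorem~\ref{thm:main} needs only $O(c)$ measurements, each rounded to $O(\log n)$ bits. So for $\log n\ll c\ll n/\log n$, its running time cannot be reduced to $\mathrm{poly}(n)N^{o(1)}$.

\medskip
\noindent\textbf{Related Work:} Sparse deviations in pixel space were introduced in~\cite{dhar} and moved to hidden layers in~\cite{ilo}. Global guarantees for latent optimization with random weights appear in~\cite{hv,huang,drz,cocola}. Random convolutional networks are studied in~\cite{ma,daniels}, and Langevin sampling with random weights in~\cite{sgilo}. Other analyses assume a projection oracle~\cite{shah} or a smooth, nearly isometric generator~\cite{latorre}. To our knowledge, no earlier polynomial-time guarantee covers deep convolutional generators with worst-case weights and an unbounded number of deviations.

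The closest statistical result is~\cite{jalal}. Posterior sampling is cryptographically hard for general neural priors~\cite{gupta}, and recent efficient guarantees treat particular priors such as the Bernoulli--Gaussian one~\cite{lee}. The closest algorithmic results concern models that are trees or chains to begin with: hidden Markov trees~\cite{crouse}, tree sparsity~\cite{modelcs} and Markov sources~\cite{jalali}. Theorem~\ref{thm:unfold} makes this type of dynamic programming available for overlapping two-dimensional receptive fields.

We borrow several techniques. Duplicating variables to remove cycles is familiar from the computation trees of belief propagation~\cite{weiss}. The proof of Theorem~\ref{thm:unfold} combines the chain rule argument behind Shearer's inequality~\cite{shearer} with conditionally independent gluing, as used for homomorphism inequalities~\cite{kr}. Our outer loop is a plug-and-play iteration~\cite{pnp,liu}, and we analyze it with the PAC-Bayesian method for quadratic forms~\cite{oliveira}. Given Theorem~\ref{thm:unfold}, Proposition~\ref{prop:local} follows from standard exponential weighting arguments; the denoising calculation is that of Leung and Barron~\cite{leung}.

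\section{Conclusions and Future Work}

For convolutional generators, the cost of recovery is governed by one window of the network, and not by the total number of deviations. Neither depth nor the overlap of receptive fields is an obstacle once the decoder may leave the range.

A natural next step is to replace the enumeration inside a window by gradient descent or by learned messages, under assumptions that exclude Proposition~\ref{prop:hard}(b). Our results do not cover super-resolution, fixed masks or global attention. It would also be interesting to remove the logarithmic overhead in Corollary~\ref{cor:universal} when $V$ is known.

\section{Appendix}
\subsection{Proofs}

We use the Gibbs variational principle. For distributions $\nu,Q$ on a finite set and any real function $\varphi$,
\begin{equation}\label{eq:dv}
\E_\nu\varphi\le\KL(\nu\|Q)+\log\E_Qe^{\varphi},
\end{equation}
with equality for $\nu\propto Qe^\varphi$. In particular, $\nu\propto Qe^{-\ell}$ minimizes $\E_\nu\ell+\KL(\nu\|Q)$. We write $X=\tG(\xi)$, and $C_T$ for the union of the windows of the strict ancestors of a tile $T$.

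\subsubsection{The unfolding inequality}

\begin{proof}[Proof of Theorem~\ref{thm:unfold}]
The windows on a path from the root lie in different levels, so they are disjoint. The inputs of the strict ancestors of $T$ thus form an assignment $\xi_{<T}$ to the sites of $C_T$. Define $\tilde\mu$ by sampling from the root downwards:
\[
\tilde\mu(\xi)=\prod_T\mu\big(v|_{W_T}=\xi_T\ \big|\ v|_{C_T}=\xi_{<T}\big).
\]
By induction on the level, $(\xi_{<T},\xi_T)$ has the law of $(v|_{C_T},v|_{W_T})$ under $\mu$. In particular, the conditioning events that arise have positive probability. By \eqref{eq:state}, the state of a leaf is the same function of this pair in $\tG$ and in $G$. So the pixel marginals agree.

For disjoint sets of sites $W$ and $J$, put
\[
\mathsf D(W\mid J)=\E_{v\sim\mu}\log\frac{\mu\big(v|_W\mid v|_J\big)}{P\big(v|_W\big)}.
\]
The logarithm of $\tilde\mu/Q$ is a sum over tiles, and the term of $T$ depends only on $(\xi_{<T},\xi_T)$. Hence
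\[
\KL(\tilde\mu\|Q)=\sum_T\mathsf D(W_T\mid C_T).
\]
If $J\subseteq J'$ and $u\notin J'$, then $\mathsf D(u\mid J')-\mathsf D(u\mid J)$ is the conditional mutual information under $\mu$ of $v_u$ and $v|_{J'\setminus J}$ given $v|_J$. It is therefore nonnegative.

Order all sites so that coarser levels come first, and let $\mathsf d_u=\mathsf D(u\mid\{u':u'<u\})\ge0$. Since $P$ is a product, the chain rule gives $\sum_u\mathsf d_u=\KL(\mu\|P)$. Every site of $C_T$ precedes every site of $W_T$, so
\[
\mathsf D(W_T\mid C_T)=\sum_{u\in W_T}\mathsf D\big(u\mid C_T\cup\{u'\in W_T:u'<u\}\big)\le\sum_{u\in W_T}\mathsf d_u.
\]
Sum over $T$. By \eqref{eq:geometry}, each $\mathsf d_u$ appears at most four times.
\end{proof}

Under \eqref{eq:ball}, let $\mu$ be $P$ conditioned on $\|G(v)-x\|\le\delta$. Then $\KL(\mu\|P)\le H$, so $\nu^*=\tilde\mu$ satisfies
\begin{equation}\label{eq:comparator}
\KL(\nu^*\|Q)\le4H,\qquad\E_{\nu^*}\|X-x\|^2=\E_\mu\|G(v)-x\|^2\le\delta^2.
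\end{equation}

\subsubsection{Computation on the tree}

\begin{lemma}\label{lem:dp}
Let $\ell=\sum_{u\in\Omega_d}\ell_u(X_u)$, where each $\ell_u$ takes $O(1)$ operations to evaluate, and let $\nu\propto Qe^{-\ell}$. Then $\E_\nu X$ and $\KL(\nu\|Q)$ can be computed in $\tO(nN)$ operations.
\end{lemma}

\begin{proof}
Going down the tree, list the reachable states and tabulate each $\Phi_T$, identifying equal states by sorting. Inputs along one path always extend to an input of $G$, so each table has at most $N$ entries. Let $P_T=\bigotimes_{u\in W_T}P_u$. Going up, compute
\[
\psi_T(s)=\begin{cases}\exp\big(-\sum_{u\in T}\ell_u(h_u)\big),&T\text{ a leaf},\\[2pt] \prod_{T'\text{ child of }T}Z_{T'}(s),&\text{otherwise,}\end{cases}
\qquad
Z_T(s)=\sum_{\xi_T}P_T(\xi_T)\,\psi_T(\Phi_T(s,\xi_T)),
\]
where the pixels $h_u$ are read from the state. The value at the root is $Z=\E_Qe^{-\ell}$.

Under $\nu$, given that the parent of $T$ has state $s$, the input $\xi_T$ has probability $P_T(\xi_T)\psi_T(\Phi_T(s,\xi_T))/Z_T(s)$. A downward pass thus gives the law of every leaf state. From these laws we obtain $\E_\nu X$, $\E_\nu\ell$ and $\KL(\nu\|Q)=-\E_\nu\ell-\log Z$. Tile $T$ costs $\tO(N|W_T|)$ operations, and $\sum_T|W_T|\le4\sum_j4^j\le16n/3$.
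\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\gamma=\tau/(\sqrt n(\Lambda+1)^d)$. Round every deviation coordinate, and every output coordinate of every local map, towards zero to a multiple of $\gamma$. Each coordinate then takes at most $1+2B/\gamma=M$ values. The features of level $j$ change by at most $(\Lambda+1)^j\gamma$ in $l_\infty$. This follows by induction, since $\Lambda(\Lambda+1)^{j-1}\gamma+\gamma\le(\Lambda+1)^j\gamma$. So the image changes by at most $\tau$. Now apply \eqref{eq:N} with $q_h=M^c$ and $q=M^{c'}$.
\end{proof}

\subsubsection{Restricted isometry on an entropy ball}

Call a random matrix $A$ \emph{$s$-concentrated} if, for every unit vector $a$ and every $t\ge0$,
\begin{equation}\label{eq:conc}
\Pr\big(\big|\|Aa\|^2-1\big|>\tfrac1{100}\big)\le2e^{-s},\qquad
\Pr\big(\|Aa\|^2>16+t\big)\le e^{-st}.
\end{equation}

\begin{lemma}\label{lem:conc}
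Let $s\ge1$. A Gaussian matrix with $m\ge Cs$ is $s$-concentrated. If $Cs\log^4n\le m\le n$, then with probability at least $1-1/n$ over $F$, the matrix $FD$ is $s$-concentrated with respect to the randomness of $D$.
\end{lemma}

\begin{proof}
In the Gaussian case, the chi-squared bound $2e^{-m\epsilon^2/8}$ with $\epsilon=1/100$ gives the first inequality. The second follows from $\Pr(\|Aa\|>1+\lambda)\le e^{-m\lambda^2/2}$ with $\lambda=\sqrt{t/2}$.

In the circulant case, let $s'=\lceil100s\rceil$. We use three published results.
\begin{itemize}
\item If $m\ge Cs'\log^4n$, then with probability at least $1-1/n$, $\big|\|Fa\|^2-\|a\|^2\big|\le\|a\|^2/400$ for all $s'$-sparse $a$~\cite[Theorem 4.1]{kmr}.
\item If $F$ has this property and $s'\ge40\log(4/\zeta)$, then each fixed unit vector satisfies $\big|\|FDa\|^2-1\big|\le1/100$ with probability at least $1-\zeta$~\cite[Theorem 3.1]{kw}.
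\item A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\lambda$ with probability at most $e^{-\lambda^2/2}$~\cite[Theorem 6.10]{blm}.
\end{itemize}
Fix $F$ as in the first item. The second item, with $\zeta=2e^{-s}$, gives the first inequality in \eqref{eq:conc}.

For the other inequality, write $a=a'+a''$, where $a'$ keeps the $s'$ entries of largest magnitude. Then $\|FDa'\|\le1.1$ and $\|a''\|_\infty\le1/\sqrt{s'}$. The columns of $F$ have norm at most $1.1$, so $\E_D\|FDa''\|\le1.1$. Splitting any vector $w$ into blocks of $s'$ entries of decreasing magnitude gives
\[
\|Fw\|\le1.1\big(\|w\|+\|w\|_1/\sqrt{s'}\big).
\]
Hence $\|FDa''\|$ is a convex, $(2.2/\sqrt{s'})$-Lipschitz function of the diagonal of $D$. The third item, rescaled to $[-1,1]$, gives $\Pr(\|FDa\|>2.2+\lambda)\le e^{-s'\lambda^2/39}$. Take $\lambda=\sqrt{t/2}$, and note that $(2.2+\lambda)^2\le16+t$ and $s'/78\ge s$.
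\end{proof}

Fix $x$. For a distribution $\nu$ on unfolded inputs, put
\[
\bar\nu=\E_\nu X-x,\qquad\varepsilon(\nu)=\big(\E_\nu\|X-x\|^2\big)^{1/2}\ge\|\bar\nu\|.
\]

\begin{lemma}\label{lem:rip}
Let $H\ge1$, and let $A$ be $s$-concentrated with $s=5\cdot10^6H$. With probability at least $1-2e^{-H}$, all $\nu,\nu'$ with $\KL(\nu\|Q),\KL(\nu'\|Q)\le8H$ satisfy
\[
\big|\langle\bar\nu,(I-A^\top A)\bar\nu'\rangle\big|\le\tfrac1{20}\,\varepsilon(\nu)\,\varepsilon(\nu'),\qquad\|A\bar\nu\|\le1.1\,\varepsilon(\nu).
\]
\end{lemma}

\begin{proof}
For each $\xi$, choose a unit vector $a=a(\xi)$ with $X-x=\|X-x\|a$. Primes refer to a second input $\xi'$. Define
\[
\Delta=\langle a,(I-A^\top A)a'\rangle,\qquad\chi=\mathbf 1\{|\Delta|>\tfrac1{100}\},\qquad\omega=(\|Aa\|^2-16)_+.
\]
Apply \eqref{eq:conc} to the directions of $a+a'$ and $a-a'$ and polarize. This gives $\Pr(\chi=1)\le4e^{-s}$ for each fixed pair, so $\E_Ae^{s\chi}\le5$. The second inequality in \eqref{eq:conc} gives $\E_Ae^{s\omega/2}\le2$. By Markov's inequality, with probability at least $1-2e^{-H}$,
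\[
\E_{Q\otimes Q}\,e^{s\chi}\le5e^H\qquad\text{and}\qquad\E_Q\,e^{s\omega/2}\le2e^H.
\]
Fix such an $A$, and let $\gamma=20H/s=4\cdot10^{-6}$. By \eqref{eq:dv},
\[
\E_{\nu\otimes\nu'}\chi\le\frac{17H+\log5}{s}\le\gamma,\qquad
\E_\nu\omega,\ \E_{\nu'}\omega'\le\frac{2(9H+\log2)}{s}\le\gamma.
\]
Since $|\Delta|\le1+\|Aa\|\|Aa'\|$,
\[
\Delta^2\le10^{-4}+2\chi\big(1+(16+\omega)(16+\omega')\big)\le10^{-4}+514\chi+32(\omega+\omega')+2\omega\omega'.
\]
Thus $\E_{\nu\otimes\nu'}\Delta^2\le10^{-4}+578\gamma+2\gamma^2\le1/400$. The inner product in the lemma equals $\E_{\nu\otimes\nu'}\big[\|X-x\|\,\|X'-x\|\,\Delta\big]$, so Cauchy--Schwarz gives the first claim. Taking $\nu'=\nu$ gives $\|A\bar\nu\|^2\le1.05\,\varepsilon(\nu)^2$.
\end{proof}

\subsubsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conc}, the conclusion of Lemma~\ref{lem:rip} holds with the stated probability in both cases. That event does not depend on $\eta$. Let $\nu^*$ be as in \eqref{eq:comparator}, and put $\nu_0=Q$ and $\varepsilon_t=\varepsilon(\nu_t)$. Every $\nu_t$ has relative entropy at most $8H$, and $x_t-x=\bar\nu_t$.

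By the variational principle,
\[
\E_{\nu_{t+1}}\|X-b_t\|^2\le\E_{\nu^*}\|X-b_t\|^2+\frac{4H-\KL(\nu_{t+1}\|Q)}{\beta}.
\]
The last term is at most $\tau^2$, because either $\beta=\beta_{\max}$ or $\KL(\nu_{t+1}\|Q)\ge4H$. Expanding both squares around $x$ gives
\[
\varepsilon_{t+1}^2\le\delta^2+\tau^2+2\langle\bar\nu_{t+1}-\bar\nu^*,\,b_t-x\rangle.
\]
Now $b_t-x=(I-A^\top A)\bar\nu_t+A^\top\eta$. With $\delta'=\delta+\tau$, Lemma~\ref{lem:rip} yields
\[
\varepsilon_{t+1}^2-\delta'^2\le2(\varepsilon_{t+1}+\delta')\Big(\frac{\varepsilon_t}{20}+1.1\|\eta\|\Big).
\]
Dividing by $\varepsilon_{t+1}+\delta'$, we get
\[
\varepsilon_{t+1}\le\frac{\varepsilon_t}{10}+\delta'+2.2\|\eta\|.
\]
All outputs lie in $[0,1]^n$ and one of them is within $\delta$ of $x$, so $\varepsilon_0\le\sqrt n+\delta$. Therefore
\[
\|x_t-x\|\le\varepsilon_t\le\tfrac{10}{9}\big(\delta+\tau+2.2\|\eta\|\big)+10^{-t}\sqrt n.
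\]
At $t=t_{\max}$ the last term is at most $\tau/2$, which proves \eqref{eq:error}.

It remains to bound the bisection. The function $\phi(\beta)=\KL(\nu_{\beta,b}\|Q)$ satisfies $\phi(0)=0$ and
\[
0\le\phi'(\beta)=\beta\,\mathrm{Var}_{\nu_{\beta,b}}\big(\|X-b\|^2\big)\le\beta_{\max}\big(n+2\sqrt n\|b\|\big)^2\quad\text{on }[0,\beta_{\max}].
\]
If $\phi(\beta_{\max})>8H$, the acceptable values of $\beta$ form an interval of length at least $4H$ divided by this bound. Also $\|b_t\|\le\sqrt n+\|A\|(\|y\|+\sqrt n\|A\|)$. So logarithmically many bisection steps suffice, and each is one application of Lemma~\ref{lem:dp}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:thin}]
Condition $\mu$ also on $\kappa$-thinness. The construction of $\tilde\mu$ preserves the law of each path. So $\nu^*$ is supported on unfolded inputs with at most $\kappa$ nonzero deviation coordinates on every path. Let $Q'$ be $Q$ conditioned on this event. Then $\KL(\nu^*\|Q')\le\KL(\nu^*\|Q)\le4H$. Lemma~\ref{lem:rip} and the convergence argument use no other property of $Q$, so they apply to $Q'$.

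In Lemma~\ref{lem:dp}, add to the state the number of nonzero coordinates used so far, and list only the transitions that keep it at most $\kappa$. The run with $\ell=0$ gives the normalizing constant of $Q'$. A path has at most $64R^2dc'$ deviation coordinates, so each table has at most $|\cZ|(64R^2dc'M)^\kappa$ entries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ilo}]
Let $\cZ$ be a $(\delta/L)$-net of $B_2^k(r_1)$ of size at most $(1+2Lr_1/\delta)^k$, and let $\theta=\delta/(KL_2)$. Under $P$, let $z$ be uniform on $\cZ$. Independently, let each coordinate of $e$ equal $i\theta$ with probability proportional to $p^{-|i|}$, for integers $|i|\le K^2$. The product of the $p$ normalizing constants is at most $(1+2/(p-1))^p\le\exp(4)$.

Let $G(z,e)$ be a point of $\mathcal E$ nearest to $x$. Move $z$ to the net, and round $e$ towards zero to $e'\in\theta\mathbb Z^p$. Then $\|e-e'\|^2\le\theta r_2=\delta^2/L_2^2$, so the image moves by at most $2\delta$ in total. Also $\|e'\|_1/\theta\le K^2$, so the new input has probability at least $|\cZ|^{-1}p^{-K^2}\exp(-4)$. Apply Lemma~\ref{lem:round} and Theorem~\ref{thm:main} with $\tau=\delta$, radius $\dist(x,\mathcal E)+3\delta$, and a budget proportional to $m$. The additive error is at most $\frac{10}{3}\delta+2\delta\le6\delta$.
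\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
Take $J=\Cov_{\delta,\alpha}(\mathcal D)$ balls that cover mass $1-\alpha$. Those of mass less than $\alpha/J$ have total mass at most $\alpha$. So with probability at least $1-2\alpha$, the image $x$ lies in a ball of mass at least $\alpha/J$. In that case \eqref{eq:ball} holds with radius $2\delta$ and $H=1+\log(J/\alpha)$. Apply Theorem~\ref{thm:main}, noting that $2e^{-H}\le\alpha$.
\end{proof}

\subsubsection{Sparse deviations}

Fix $v\in V$ and put $\theta=\delta^2/H$. For a set $E$ of sites of positive level, let $Y(E)\in G(V)$ be the output after erasing the deviations in $E$. For a tile $T$, let $U_T$ be the union of the windows of $T$ and its descendants. Let $I_T$ be the set of pixels in the leaves at or below $T$. By \eqref{eq:state}, the output on $I_T$ depends only on the inputs in $C_T\cup U_T$. Define
\[
\mathrm{err}_T(E)=\big\|(Y(E)-Y(\emptyset))|_{I_T}\big\|^2.
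\]
Two tiles are \emph{incomparable} if they are distinct and neither is an ancestor of the other.

\begin{lemma}[Independent erasures]\label{lem:switch}
Let $T_1,\dots,T_J$ be pairwise incomparable. Suppose $E_i$ is disjoint from $C_{T_l}\cup U_{T_l}$ whenever $i\ne l$. Then $\sum_i\min\{\mathrm{err}_{T_i}(E_i),\theta\}\le20\delta^2$.
\end{lemma}

\begin{proof}
Let $E$ be the union of a uniformly random subfamily of the $E_i$. The sets $I_{T_i}$ are disjoint. On $I_{T_i}$, the image $Y(E)$ equals $Y(E_i)$ or $Y(\emptyset)$ according to the $i$th coin. Some ball of the cover, with center $o$, contains $Y(E)$ with probability at least $e^{-H}$. On $I_{T_i}$, one of the two outcomes has squared distance at least $\mathrm{err}_{T_i}(E_i)/4$ from $o$. With $t_i=\min\{\mathrm{err}_{T_i}(E_i)/\theta,1\}$, we obtain
\[
e^{-2H}\le\E\,e^{-\|Y(E)-o\|^2/\theta}\le\prod_i\frac{1+e^{-t_i/4}}2\le\prod_ie^{-t_i/10}.
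\]
The last step uses $1-e^{-t/4}\ge t/5$ on $[0,1]$. Hence $\sum_it_i\le20H$.
\end{proof}

\begin{lemma}\label{lem:touch}
Let $T,T'$ be incomparable, with $T'$ at the same level as $T$ or at a coarser one. If $U_T\cap U_{T'}\ne\emptyset$, then $T'$ is equal to, or an ancestor of, a tile adjacent to $T$.
\end{lemma}

\begin{proof}
A common site lies in the windows of two tiles of one level, one at or below $T$ and one at or below $T'$. They are adjacent by \eqref{eq:geometry}. Parents of adjacent tiles are adjacent or equal. Go up to the level of $T$. Incomparability excludes equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Call the root \emph{active}, and call any other tile $T$ active if $\mathrm{err}_T(E)>\theta$ for some $E\subseteq U_T$. Both $U_T$ and $I_T$ grow when we pass to the parent, so the parent of an active tile is active.

\emph{There are few active tiles.} Split the active tiles of a level $j\ge1$ into four classes by the parities of their indices. Tiles in one class are not adjacent, so their sets $U_T$ are disjoint by Lemma~\ref{lem:touch}. Their sets $C_T$ lie at levels less than $j$ and miss all these $U_T$. Lemma~\ref{lem:switch}, applied to the erasures that witness activity, bounds each class by $20H$ tiles.

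Let $S$ be the union of the windows of all active tiles. It has at most $80H\cdot64R^2=5120R^2H$ sites per level. Let $E$ be its complement, and obtain $v^\circ$ by erasing $E$.

\emph{The error is small.} Call $T$ a \emph{frontier} tile if it is inactive and its parent is active. Frontier tiles are pairwise incomparable. Each pixel lies either in an active leaf or in $I_T$ for exactly one frontier tile $T$. An active leaf has $C_T\cup U_T\subseteq S$, so its pixels do not change. A frontier tile has $C_T\subseteq S$. With $E_T=E\cap U_T$, this gives
\[
\mathrm{err}_T(E)=\mathrm{err}_T(E_T)\le\theta.
\]
Color the frontier tiles greedily, from coarse to fine, so that tiles of the same color have disjoint sets $U_T$. A tile has at most eight adjacent tiles, and each of these has at most one frontier tile at or above it. By Lemma~\ref{lem:touch}, nine colors suffice.

For distinct $T,T'$ of one color, $E_T$ misses $U_{T'}$, and it misses $C_{T'}\subseteq S$. By Lemma~\ref{lem:switch}, each color contributes at most $20\delta^2$ to the squared error. Thus $\|G(v^\circ)-G(v)\|^2\le180\delta^2\le(14\delta)^2$.
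\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Apply Theorem~\ref{thm:sparse} to an input in $V$ whose image is nearest to $x$. There are at most $4n/3$ sites, and $(1-1/n)^{4n/3}\ge e^{-2}$ for $n\ge4$. Hence
\[
P^\star(v^\circ)\ge e^{-2}\,|\cZ|^{-1}(nq)^{-5120R^2dH}.
\]
Apply Theorem~\ref{thm:main} with radius $\dist(x,G(V))+14\delta$ and a budget proportional to $m$.
\end{proof}

\subsubsection{Inpainting and denoising}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
In both cases $\hat x=\E_\nu X$ with $\nu\propto Qe^{-\ell}$, which Lemma~\ref{lem:dp} computes. By \eqref{eq:dv} and \eqref{eq:comparator},
\begin{equation}\label{eq:gibbs}
\E_\nu\ell+\KL(\nu\|Q)\le\E_{\nu^*}\ell+4H.
\end{equation}

\emph{Inpainting.} Let $\ell=\sum_{u\in O}(X_u-x_u)^2$, where $O$ is the observed set. Since $1-e^{-t}\ge t/2$ on $[0,1]$, each fixed $\xi$ satisfies $\E_Oe^{-\ell}\le e^{-\rho\|X-x\|^2/2}$. Put $\varphi=\rho\|X-x\|^2/2-\ell$. By Jensen's inequality, $\E_O\log\E_Qe^\varphi\le0$. Combining \eqref{eq:dv} with \eqref{eq:gibbs} and averaging over $O$ gives
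\[
\frac\rho2\,\E_O\E_\nu\|X-x\|^2\le\E_O\E_{\nu^*}\ell+4H\le\rho\delta^2+4H.
\]
Finally, $\|\hat x-x\|^2\le\E_\nu\|X-x\|^2$.

\emph{Denoising.} Let $\ell=\|X-y\|^2/(4\sigma^2)$. The map $y\mapsto\hat x$ is smooth and bounded, and its divergence is $\E_\nu\|X-\hat x\|^2/(2\sigma^2)$. Stein's identity gives
\[
\E_y\|\hat x-x\|^2=\E_y\big[\|\hat x-y\|^2+2\sigma^2\operatorname{div}\hat x\big]-n\sigma^2=\E_y\E_\nu\|X-y\|^2-n\sigma^2.
\]
By \eqref{eq:gibbs}, this is at most $\E_y\E_{\nu^*}\|X-y\|^2+16\sigma^2H-n\sigma^2\le\delta^2+16\sigma^2H$.
\end{proof}

\subsubsection{Hardness}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
(a) The Cook--Levin reduction turns a formula into a $2^d\times2^d$ tableau of polynomial size over a fixed alphabet of $q$ letters. There is one constraint on the $3\times3$ neighborhood of each cell, and all constraints can be met if and only if the formula is satisfiable. Let the deviations of level $d$ be the letters, and make all coarser inputs and features trivial. Let a pixel be $1$ if its constraint is violated and $0$ otherwise. Then $N\le q^{64}$. The minimum of $\|G(v)\|$ is $0$ for satisfiable formulas and at least $1$ otherwise.

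For the second claim, take $\beta=\lceil\log(2nq^n)\rceil$. If the formula is satisfiable, nonzero images have total probability at most $1/(2n)$, so the pixels of the mean sum to at most $1/2$. Otherwise they sum to at least $1$.

(b) We use the tree construction of Goldreich, Goldwasser and Micali~\cite{ggm}, which is itself a convolutional generator. The four features of level $1$ are the quarters of $g(z)$. At later levels, $h_u$ is the quarter of $g(h_{\lfloor u/2\rfloor})$ indexed by $u\bmod2$. At level $d$, only the first bit is kept. Every state is determined by $z$, so $N=2^c$.

Suppose an encoder and decoder as in the statement exist. Test a binary image by encoding it, decoding, and rounding to $\{0,1\}^n$. Accept if at most $n/25$ pixels differ from the original. An error of at most $\sqrt n/10$ implies acceptance, so $G(z)$ is accepted with probability at least $1/2$. A Hamming ball of radius $n/25$ has at most $2^{n/4}$ points. So a uniform image is accepted with probability at most $2^{n/4}\cdot2^{n/4}\cdot2^{-n}\le1/4$.

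Replace the outputs of the $(n-1)/3$ calls to $g$ by uniform strings, one at a time, from coarse to fine. Some replacement changes the acceptance probability by at least $3/(4n)$. This gives a distinguisher for $g$ with that advantage and with size $N^\alpha/2+\mathrm{poly}(n,c)$. For large enough $C'$, this contradicts the assumption.
\end{proof}

\end{document}
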